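# What rejection can and cannot do for a linear learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active learning algorithm of Denis, Hebiri, Ndjia Njike and Siebert (2022) trains a base learner, keeps its confident predictions, and starts again on the rejected region. With a linear base learner, its output is a nonlinear classifier. We ask how accurate such a classifier can be, and determine the exact rates in the number $K$ of steps, the fraction $\tau$ accepted at each step, and the number $N$ of labels. For a Lipschitz regression function and margin exponent one, the rates are $K^{-2/d}$ and $\tau^{2/(d+1)}$ in dimension $d\ge3$, but $K^{-4/3}$ and $\tau^{4/5}$ in the plane. The rate in $N$ is the passive one. The planar exponents reflect a law valid in every dimension $d\ge2$: imitating a histogram with $n$ occupied cells of side $h$ takes of order $n\min(\sqrt n,1/h)$ steps in the worst case. The constructions attaining $n^{3/2}$ come from optimal transport.

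## 1 Introduction

An active learner saves labels by concentrating its requests on an *uncertain region*. Denis et al. (2022) compute this region with a reject option. At step $k$, a base learner is trained on the current region $A_k$. Its most confident predictions become final, and the rejected points form the next region $A_{k+1}$, whose mass is fixed in advance.

Their theory concerns histograms, while their experiments also use linear support vector machines. On the *skin* dataset, for instance, rejection raises the accuracy of the linear SVM from $0.931$ to $0.944$. They attribute such gains partly to the nonlinearity of the final classifier.

This observation raises the question studied here. *Can rejection turn a linear learner into an optimal nonparametric classifier, and how many steps does it need?*

The obstacle is geometric. With linear scores every uncertain region is convex, so the classifier can only label caps of a shrinking convex body. We show that this suffices to approach the Bayes risk, and we compute the cost without logarithmic gaps. We also show that convexity cancels the gain in rate that active sampling otherwise provides.

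Section 2 reviews related work. Section 3 describes the construction and states the results. Section 4 discusses their consequences for the algorithm, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Background

We recall the statistical benchmarks in Section 2.1 and the known results on lists of linear classifiers in Section 2.2.

### 2.1 Active learning

Consider a Lipschitz regression function, a marginal density bounded above and below, and margin exponent one. The passive minimax rate is then $N^{-2/(d+2)}$ (Audibert and Tsybakov, 2007). Active learning improves it to $N^{-2/(d+1)}$, up to logarithms (Minsker, 2012; Locatelli et al., 2017). This is also the rate given by Denis et al. (2022). In all these active procedures, the uncertain region is a union of small cells that follows the decision boundary.

### 2.2 Linear decision lists

A linear decision list labels a point according to the first halfspace of a list that contains it. Decision lists go back to Rivest (1987). Lower bounds for linear lists computing Boolean functions are due to Turán and Vatan (1997) and Chattopadhyay et al. (2019). Rojas (2003) used nested convex regions to show that chains of perceptrons separate arbitrary finite datasets.

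The closest quantitative result is that of Hanin and Sellke (2017). They approximate a Lipschitz function uniformly within $h$ by a string of $O(h^{-(d+1)})$ successive maxima and minima with affine functions. The sign of such a string is a linear decision list. In the setting above, this gives excess risk $O(K^{-2/(d+1)})$, the best earlier bound that we know of in the literature. We borrow their idea of working with small pieces at the boundary of a convex body. Their bodies are balls, which we also use for the rates in dimension $d\ge3$. The exponent $3/2$ requires bodies adapted to the problem.

### 2.3 Contributions

- We find the exact approximation rate of linear classifiers combined by rejection, under smoothness and margin assumptions. We treat both free and geometric rejection rates. In the Lipschitz planar case, the bound $K^{-2/3}$ above becomes $K^{-4/3}$.
- We find the minimax rate of the whole sampling scheme over all linear base learners. Its dependence on the label budget is the passive one.
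- We prove the law $n\min(\sqrt n,1/h)$ for imitating histograms, in every dimension $d\ge2$.

## 3 Linear cascades with rejection

We first define the classifiers and procedures, then describe the main construction, and finally state the guarantees.

### 3.1 Notations and definitions

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $P$ be the law of $(X,Y)\in\mathcal X\times\{0,1\}$. The marginal $\Pi$ of $X$ is known. Put $\eta(x)=P(Y=1\mid X=x)$, $\psi=\eta-1/2$ and $g^*=\mathbf 1\{\psi\ge0\}$. The excess risk of a classifier $g$ is
$$\mathcal E(g)=2\int|\psi|\,\mathbf 1\{g\ne g^*\}\,d\Pi .$$
We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the constants in the assumptions.

**Definition 3.1 (Linear cascade).** Take affine functions $\ell_0,\dots,\ell_K$ and thresholds $\lambda_0,\dots,\lambda_{K-1}\ge0$. Set
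$$A_0=\mathcal X,\qquad A_{k+1}=\{x\in A_k:|\ell_k(x)|\le\lambda_k\}\ \ (k<K),\qquad A_{K+1}=\emptyset .$$
The associated *linear cascade with $K$ steps* predicts $\mathbf 1\{\ell_k\ge0\}$ on the accepted set $S_k=A_k\setminus A_{k+1}$.

This is the classifier of Denis et al. (2022, Section 3.2) when each estimator is an affine score composed with an increasing symmetric link, such as the logistic function.

Let $\mathcal G_K$ be the set of cascades with at most $K$ steps. For $0<\tau\le1/2$, let $\mathcal G^\tau$ be the set of cascades, of any finite length $K$, with $\Pi(A_k)=(1-\tau)^k$ for all $k\le K$. These are the geometric rejection rates of their experiments, with $c_\varepsilon=1-\tau$ and the convention $\Pi(A_k)=\varepsilon_k$ of their appendix.

A step can accept the part of $A_k$ in any open halfspace $\{a>0\}$ and give it either label. To do so, take $\lambda_k>\max_{\mathcal X}|a|$ and $\ell_k=\pm(a+\lambda_k)$.

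**Definition 3.2 (Linear rejection procedure).** At step $k$, such a procedure may draw labeled points from $\Pi(\cdot\mid A_k)$. It then chooses $\ell_k$, and either chooses $\lambda_k$ or stops. Its choices may depend on $\Pi$, on all earlier data and on external randomness. It draws at most $N$ labels and stops after finitely many steps.

### 3.2 Overall description of the construction

Fix a convex function $U:\mathbb R^d\to\mathbb R$. A *$U$-peeling* starts from $A_0=\mathcal X$ and repeats the following operations finitely many times.

- Choose a maximizer $x_k$ of $U$ on $A_k$ and a subgradient $\nu_k\in\partial U(x_k)$.
- Choose a depth $t_k>0$ and accept the cap $S_k=\{x\in A_k:\nu_k\cdot(x-x_k)>-t_k\}$.
- Continue with $A_{k+1}=A_k\setminus S_k$, which must be nonempty.

Convexity and the choice of $x_k$ give
$$U(x_k)-t_k\le U(x)\le U(x_k),\qquad -t_k\le\nu_k\cdot(x-x_k)\le0\qquad(x\in\overline{S_k}).\tag{3.1}$$
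Each cap receives a single label, so caps that meet the decision boundary should be short. By (3.1), this holds when the level sets of $U$ are strongly curved there. A convex surface has bounded total curvature, and we use optimal transport to distribute that curvature.

### 3.3 Theoretical guarantees

#### 3.3.1 Assumptions

Fix $0<\beta\le1$ and $\alpha>0$ with $\gamma:=\alpha\beta\le1$. This is the usual range in which $\eta$ can cross $1/2$ inside the support (Audibert and Tsybakov, 2007).

**Assumption 3.3 (Smoothness).** For a constant $s>0$, we have $|\eta(x)-\eta(z)|\le s\|x-z\|_\infty^\beta$ on $\mathcal X$.

**Assumption 3.4 (Strong density).** The marginal $\Pi$ has a density with values in $[\mu_{\min},\mu_{\max}]$ on all of $\mathcal X$, where $0<\mu_{\min}\le1\le\mu_{\max}$.

**Assumption 3.5 (Margin).** For all $t>0$, we have $\Pi(|\psi|\le t)\le C_0t^\alpha$.

Let $\mathcal P$ be the class of these distributions. For the lower bounds, $C_0$ must be large enough in terms of $d,s,\alpha,\beta$.

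Denis et al. take $\alpha=\beta=1$ and assume that the score $1/2+|\psi(X)|$ has a bounded density. This implies Assumption 3.5. When $\alpha=\beta=1$, the distributions in our lower bounds also satisfy their stronger condition.

#### 3.3.2 Rates of convergence

Put
$$b=\beta(1+\alpha),\qquad D=d-\gamma,\qquad \omega=\min(1,D/2).$$
Thus $\omega=1$ for $d\ge3$, and $\omega=1-\gamma/2$ for $d=2$.

**Theorem 3.6 (Approximation).** For all $K\ge1$ and $0<\tau\le1/2$,
$$\sup_{P\in\mathcal P}\inf_{g\in\mathcal G_K}\mathcal E(g)\asymp K^{-\frac b{D+\omega}},\qquad
\sup_{P\in\mathcal P}\inf_{g\in\mathcal G^\tau}\mathcal E(g)\asymp\tau^{\frac b{d+\omega}}.$$

**Theorem 3.7 (Learning).** Over all linear rejection procedures with budget $N\ge1$,
$$\inf_{\hat g}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat g)\asymp N^{-\frac b{d+2\beta}}.$$
If the output must belong to $\mathcal G_K$, or to $\mathcal G^\tau$, the minimax risk has respective order
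$$N^{-\frac b{d+2\beta}}+K^{-\frac b{D+\omega}},\qquad N^{-\frac b{d+2\beta}}+\tau^{\frac b{d+\omega}}.$$

For $\alpha=\beta=1$, the three terms are as follows.

| | Steps | Accepted fraction | Labels |
|---|---|---|---|
| $d=2$ | $K^{-4/3}$ | $\tau^{4/5}$ | $N^{-1/2}$ |
| $d\ge3$ | $K^{-2/d}$ | $\tau^{2/(d+1)}$ | $N^{-2/(d+2)}$ |

At resolution $h$, the decision boundary meets at most $n\asymp h^{-D}$ cells. A histogram refined along the boundary reaches excess risk $O(h^b)$ with $O(n)$ cells. By Theorem 3.6, a linear cascade needs $n\min(\sqrt n,1/h)$ steps. Under our assumptions the regime $\sqrt n\ll1/h$ occurs only in the plane. The next result shows that the formula itself holds in every dimension.

Let $1/h$ be an integer. An *$(n,h)$-histogram* is a pair $(\Pi,g)$ in which $\Pi$ is a mixture of the uniform laws on at most $n$ cells of the grid of side $h$, and the classifier $g$ is constant on each cell. Let $K_\delta(n,h)$ be the least $K$ such that every such pair admits $g'\in\mathcal G_K$ with $\Pi(g'\ne g)\le\delta$.

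**Theorem 3.8 (Imitating a histogram).** For every $d\ge2$ there are $\delta_0>0$ and $n_0$ such that, for $0<\delta\le\delta_0$ and $n_0\le n\le h^{-d}$,
$$K_\delta(n,h)\asymp n\min(\sqrt n,1/h).$$
The constants depend only on $d$ and $\delta$.

## 4 Practical considerations

### 4.1 Choice of the rejection rates

The lower bounds apply to every linear base learner, with or without recycling of labels. They have three consequences when $\alpha=\beta=1$.

First, a fixed ratio such as $c_\varepsilon=0.95$ leaves a worst-case excess risk that does not vanish as $N$ grows. Reaching the rate $N^{-2/(d+2)}$ requires $1-c_\varepsilon\lesssim N^{-(d+1)/(d+2)}$ for $d\ge3$, and $1-c_\varepsilon\lesssim N^{-5/8}$ for $d=2$.

Second, geometrically growing batches allow only $O(\log N)$ steps. The worst-case risk then decreases at most like a power of $1/\log N$.

Third, no tuning recovers the active rate $N^{-2/(d+1)}$.

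The upper bounds use specially chosen affine scores. We do not claim that an SVM attains them, or that these scores can be computed efficiently.

### 4.2 Illustrative example

The following heuristic explains the exponent $3/2$. Color a $\sqrt n\times\sqrt n$ board so that long convex sets contain both colors in similar amounts. The boundary of a large convex region crosses about $\sqrt n$ cells and turns by $2\pi$ in total, hence by about $n^{-1/2}$ per cell. A cap confined to a few cells therefore removes about a fraction $n^{-1/2}$ of one cell, and clearing the board takes about $n^{3/2}$ caps. Theorem 3.8 shows that, at fixed accuracy and up to constants, no arrangement of $n$ cells is harder.

## 5 Conclusion and perspectives

Rejection allows linear scores to attain the passive nonparametric rate, provided the number of steps grows polynomially with the budget. It does not allow them to attain the active rate.

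We have not treated smoothness $\beta>1$. For supports with holes, Theorem 3.8 gives the number of steps at fixed accuracy, but not the optimal dependence on $\delta$. It also remains to find a practical training rule that attains Theorem 3.6.

# Appendix

## A Technical results

The first two lemmas are standard facts about optimal transport and the Monge–Ampère measure; see Gutiérrez (2001) for the latter. We prove the forms we need.

**Lemma A.1 (Transport potential).** To each compactly supported probability measure $\mu$ on $\mathbb R^2$ one can associate a convex $1$-Lipschitz function $V_\mu$ on $\mathbb R^2$ such that $|\partial V_\mu(E)|\ge\pi\mu(E)$ for every compact $E$. If $\mu_j\to\mu$ weakly, with supports in a fixed bounded set, then $V_{\mu_j}\to V_\mu$ uniformly.

*Proof.* Brenier's theorem gives a convex function $W$ on the unit disc whose gradient pushes the uniform law to $\mu$. This gradient is unique almost everywhere. Normalize by $W(0)=0$ and set $V_\mu(x)=\sup_{|q|<1}(q\cdot x-W(q))$. If $\nabla W(q)=x$, then $q\in\partial V_\mu(x)$, which proves the inequality.

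The functions $W_j$ associated with $\mu_j$ are uniformly Lipschitz. Along any uniformly convergent subsequence their gradients converge almost everywhere, so the limit is $W$ by uniqueness. Hence $W_j\to W$ and $V_{\mu_j}\to V_\mu$ uniformly. ∎

**Lemma A.2 (Flat triangles are small).** Let $V$ be convex on $\mathbb R^2$. Let $\Delta$ be a triangle such that $|\partial V(E)|\ge m|E|$ for all compact $E\subset\Delta$. If $0\le V-\ell\le t$ on $\Delta$ for some affine $\ell$, then $|\Delta|\lesssim t/\sqrt m$.

*Proof.* The statement is invariant under area-preserving affine maps, so take $\Delta$ equilateral with side $a$. On the concentric triangle of side $a/2$, all subgradients of $V-\ell$ have norm $O(t/a)$. Thus $ma^2\lesssim t^2/a^2$. ∎

For a cascade $g$, let $S_k^+=S_k\cap\{g=1\}$. This convex set is the intersection of $A_k$ with a halfspace. Given a closed box $B$ and a scale $h$, call the index $k$ *short* if $\operatorname{diam}(S_k^+\cap B)\le Lh$, where $L$ is the constant in the next lemma.

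**Lemma A.3 (A pattern that requires short pieces).** There are a nonzero $\mathbb Z^d$-periodic trigonometric polynomial $\Phi$ and constants $L>0$ and $c_0\in(0,1)$ with the following property. Let $B\subset\mathcal X$ be a box made of cubes of the grid of side $h$. If
$$\sum_{k\text{ short}}|S_k^+\cap B|\le c_0|B|,\tag{A.1}$$
then $g$ differs from $\mathbf 1\{\Phi(\cdot/h)\ge0\}$ on a subset of $B$ of measure at least $c_0|B|$.

*Proof.* Let $J=128d^2$ and
$$\Phi(x)=\sum_{j=1}^J\cos(2\pi\xi_j\cdot x),\qquad\xi_j=(4^j,4^{2j},\dots,4^{dj}).$$
Four signed powers of $4$ sum to zero only if they cancel in pairs. Over the unit cube we therefore have $\int\Phi=0$, $\int\Phi^2=J/2$ and $\int\Phi^4\le J^2$. Hölder's inequality gives $\int|\Phi|\ge\sqrt{J/8}=4d$.

Let $X$ be uniform on a convex body $S$, and let $w$ be the length of the range of $\xi\cdot X$. The density of $\xi\cdot X$ is unimodal by the Brunn–Minkowski inequality. It is at most $d/w$, by comparison with the two cones over a largest section. Integration by parts gives $|\mathbb E\cos(2\pi\xi\cdot X)|\le d/w$.

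Any $d$ of the $\xi_j$ are linearly independent. By compactness there is $c>0$ such that each unit vector $v$ satisfies $|\xi_j\cdot v|\ge c$ for all but at most $d-1$ indices. With $L=Jd/c$, it follows that $|\int_S\Phi|\le d|S|$ whenever $\operatorname{diam}S>L$.

Write $\Phi_h=\Phi(\cdot/h)$, and let $E\subset B$ be the disagreement set. Since $\int_B\Phi_h=0$,
$$2J|E|\ge2\int_E|\Phi_h|=\int_B|\Phi_h|-2\sum_k\int_{S_k^+\cap B}\Phi_h\ge(4d-2d-2Jc_0)|B|.$$
Take $c_0=d/(2J)$. ∎

The zero set of $\Phi$ is closed and has measure zero. We fix an integer $M$ such that the cells of side $1/M$ meeting it fill at most a fraction $c_0/4$ of the unit cube.

**Lemma A.4 (Short pieces use up perimeter).** If two sides of $B$ have length $a$, every cascade satisfies
$$\sum_{k\text{ short}}|S_k^+\cap B|^2\le4(Lh)^{d+1}|B|/a .$$

*Proof.* Put $r=Lh$ and slice $B$ by planes parallel to these two sides. In one slice, let $p_k$ be the perimeter of the section of $A_k\cap B$, taken to be zero if the section has zero area. Let $v_k$ be the area of the section of $S_k^+\cap B$. Perimeter is monotone on convex sets, so $p_k$ decreases from $4a$.

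We claim that $v_k^2\le r^3(p_k-p_{k+1})$ for short $k$. We may assume $v_k>0$. If the cap has the full area of the section, let $\varrho\le r$ be its diameter. Then $v_k\le\varrho^2$, $p_k\ge2\varrho$ and $p_{k+1}=0$, which proves the claim.

Otherwise the cap has a chord of length $c\le r$ and a height $t\le r$, and $v_k\le rt$. Its outer arc has length at least $\sqrt{c^2+4t^2}$. Hence
$$p_k-p_{k+1}\ge\sqrt{c^2+4t^2}-c\ge t^2/r\ge v_k^2/r^3 .$$

For $d=2$, summing over $k$ finishes the proof. For $d\ge3$, a short piece meets a set of slices of measure at most $r^{d-2}$. By Cauchy–Schwarz, $|S_k^+\cap B|^2\le r^{d-2}\int v_k^2$. Sum over $k$ and integrate over the slices, whose total measure is $|B|/a^2$. ∎

## B Proof of Theorem 3.6

### B.1 Upper bounds

Let $Z=\{\psi=0\}$. If $Z$ is empty, then $g^*$ is constant and belongs to both classes, so assume $Z\neq\emptyset$. Let $Z_r$ be its closed $r$-neighborhood in $(\mathbb R^d,\|\cdot\|_\infty)$. Below, $r\le1$ and $t$ range over powers of two.

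On a dyadic cube of side $r$ that meets $Z$, we have $|\psi|\le sr^\beta$. The density and margin assumptions imply that
$$Z\text{ is covered by }O(r^{-D})\text{ cubes of side }r,\qquad|Z_{4r}|\lesssim r^\gamma.\tag{B.1}$$

In a peeling, say that $S_k$ has *scale* $r$ if $r/2<\sup_{x\in S_k}\|x-x_k\|_\infty\le r$. Let $I_r$ index the caps of scale $r$ that meet $Z$. For $k\in I_r$ we have $x_k\in Z_r$ and $\overline{S_k}\subset Z_{2r}$.

**Lemma B.1 (Choice of the potential).** For each $h\in(0,1]$ there is a convex $U$ such that every $U$-peeling satisfies
$$\sum_{r\ge h}r^\beta\sum_{k\in I_r}\min(|S_k|,h^{d+\omega})\lesssim h^b .$$
Its subgradients are nonzero on $\mathcal X\setminus\{0\}$.

*Proof for $d\ge3$.* Take $U(x)=|x|^2$. On $S_k$ we have
$$|x-x_k|^2=U(x)-U(x_k)-\nu_k\cdot(x-x_k)\le t_k,$$
so $t_k>r^2/4$ for $k\in I_r$. For $l>k$, the point $x_l$ lies in $A_{k+1}$. Therefore
$$r^2/4<t_k\le|x_l-x_k|^2+U(x_k)-U(x_l).$$
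By (B.1), we can split $Z_r\cap\mathcal X$ into $O(r^{-D-1})$ sets of diameter at most $r/4$ on which $U$ varies by at most $r^2/8$. Each contains at most one $x_k$ with $k\in I_r$. The sum is thus at most a constant times $h^{d+1}\sum_{r\ge h}r^{\beta-D-1}\lesssim h^b$.

*Proof for $d=2$.* Put
$$m_r=(h/r)^{1/2}r^{-\gamma},\qquad\theta_r=r\sqrt{m_r}=(h/r)^{1/4}r^\omega\le1\qquad(h\le r\le1).$$
By (B.1), the function $\sum_{r\ge h}m_r\mathbf 1_{Z_{4r}}$ has integral $O(1)$. Normalize it to a probability density, and let $V$ be its potential from Lemma A.1. Then $|\partial V(E)|\gtrsim m_r|E|$ for compact $E\subset Z_{4r}$. Define
$$U(x)=V(x)+\xi x^{(1)}+3x^{(2)},\qquad\xi\text{ uniform on }[0,1].$$
Every subgradient $\nu$ of $U$ satisfies $|\nu^{(1)}|\le2\le\nu^{(2)}\le4$.

*Step 1: flat points are rare.* For $t\le r/8$, let $F_{r,t}$ be the set of $y\in Z_{3r}$ for which some $w=(r/16,v)$ with $|v|\le r/8$ satisfies both inequalities
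$$|U(y\pm w)-U(y)|\le9t.\tag{B.2}$$
Fix $y$. Condition (B.2) implies $V(y+w)+V(y-w)-2V(y)\le18t$, which does not involve $\xi$. Suppose that $w$ and $w'$ both satisfy this last inequality. Then $V$ exceeds a supporting affine function at $y$ by at most $18t$ on the triangle with vertices $y,y+w,y+w'$.

This triangle lies in $Z_{4r}$ and has area $r|v-v'|/32$. Lemma A.2 gives $|v-v'|\lesssim t/\theta_r$. So the possible values of $v$ lie in an interval of length $O(t/\theta_r)$ that does not depend on $\xi$.

Condition (B.2) also gives
$$|\xi r/16+V(y+w)-V(y)+3v|\le9t .$$
Since $V$ is $1$-Lipschitz, this confines $\xi$ to an interval of length $O(t/(r\theta_r))$. By Fubini's theorem,
$$\mathbb E|F_{r,t}|\lesssim r^\gamma\min\Big(1,\frac t{r\theta_r}\Big).\tag{B.3}$$

*Step 2: each thin cap produces flat points.* Let $k\in I_r$ with $t/2<t_k\le t\le r/8$. Vertical sections of $S_k$ have length at most $t/2$, so $|S_k|\le rt$.

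Choose $e$ with $x_k+e\in\overline{S_k}$ and $r/2<\|e\|_\infty\le r$. By (3.1), $|e^{(2)}|\le|e^{(1)}|+t/2$. Hence $|e^{(1)}|\ge7r/16$ and $|e^{(2)}|\le2|e^{(1)}|$. Put
$$w_k=\frac r{16e^{(1)}}\,e,\qquad\Gamma_k=\{x_k+ae+(0,z):\tfrac14\le a\le\tfrac34,\ |z|\le t\}.$$
Then $\Gamma_k\subset Z_{3r}$ and $|\Gamma_k|\ge7rt/16$.

For $y\in\Gamma_k$, the points $y$ and $y\pm w_k$ are within vertical distance $t$ of the segment $[x_k,x_k+e]$. On that segment $U$ varies by at most $t$. Thus (B.2) holds with $w=w_k$, and $\Gamma_k\subset F_{r,t}$.

*Step 3: for fixed $r$ and $t$, the sets $\Gamma_k$ have bounded overlap.* Write the line $\{\nu_k\cdot(x-x_k)=0\}$ as the graph of an affine function $\chi_k$. Fix $y$. For each $k$ with $y\in\Gamma_k$, consider the pair
$$\big(\chi_k(y^{(1)}),\ \chi_k(y^{(1)}+r/16)\big).$$
Both $y$ and $y+w_k$ are within vertical distance $3t/2$ of the graph of $\chi_k$. For two such indices $k$ and $l$, (B.2) gives $|U(y+w_k)-U(y+w_l)|\le18t$. These two points have the same abscissa, so their ordinates differ by at most $9t$. All the pairs therefore lie in a square of side $12t$.

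If $l>k$, then $x_l$ lies on the graph of $\chi_l$ and at least $t/8$ below that of $\chi_k$. Also $|x_l^{(1)}-y^{(1)}|\le r$. By affine extrapolation, the pairs of $k$ and $l$ differ by at least $t/264$ in sup norm. Hence $y$ belongs to $O(1)$ sets $\Gamma_k$.

It follows that the number of caps considered in Step 2 is $O(|F_{r,t}|/(rt))$.

*Step 4: summation.* The points $x_k$ with $k\in I_r$ and $t_k>r/8$ are $r/48$-separated in sup norm. By (B.1) there are $O(r^{-D})$ of them. Hence
$$\sum_{k\in I_r}\min(|S_k|,h^{2+\omega})\lesssim r^{-D}h^{2+\omega}+\sum_{t\le r/8}|F_{r,t}|\min\Big(1,\frac{h^{2+\omega}}{rt}\Big).$$
The right side depends on $\xi$ but not on the peeling. Put
$$q_r=\frac{h^{2+\omega}}{r^2\theta_r}=(h/r)^{7/4+\omega}\le1.$$
Use (B.3), and split the sum at $t=h^{2+\omega}/r$ and $t=r\theta_r$. The expectation of the right side is $O\big(r^\gamma q_r(1+\log(1/q_r))\big)$.

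Finally, $b=\beta+\gamma\le2<7/4+\omega$, so
$$\sum_{r\ge h}r^b(h/r)^{7/4+\omega}(1+\log(r/h))\lesssim h^b.$$
Some value of $\xi$ therefore gives the required bound for all peelings. ∎

We now prove the upper bounds of the theorem. Giving a set $S$ its better label costs
$$\Lambda(S)=2\min\Big(\int_S\psi_+\,d\Pi,\int_S\psi_-\,d\Pi\Big).$$
Caps that avoid $Z$ cost nothing. Those in $I_r$ with $r<h$ lie in $\{|\psi|\le s(2h)^\beta\}$ and cost $O(h^b)$ in total. For $k\in I_r$ we have $\Lambda(S_k)\lesssim r^\beta|S_k|$. Lemma B.1 thus gives
$$\sum_k\Lambda(S_k)\lesssim h^b\tag{B.4}$$
whenever $\Lambda(S_k)\lesssim r^\beta h^{d+\omega}$ for all $r\ge h$ and $k\in I_r$.

*The class $\mathcal G_K$.* Put $\epsilon=h^{\beta+d+\omega}$. While $\Lambda(A_k)>\epsilon$, choose $t_k$ so that $\Lambda(S_k)=\epsilon$. This is possible by continuity. By (B.4), the process stops after $O(h^b/\epsilon)=O(h^{-D-\omega})$ steps. Give the last region its better label. The excess risk is $O(h^b)$. Take $h$ to be a large constant times $K^{-1/(D+\omega)}$. If this exceeds $1$, the bound is trivial.

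*The class $\mathcal G^\tau$.* Take $h^{d+\omega}=\tau$, and choose $t_k$ so that $\Pi(S_k)=\tau(1-\tau)^k$. Then $|S_k|\lesssim h^{d+\omega}$, so (B.4) applies. Stop once $\Pi(A_k)\le h^b$. ∎

### B.2 Lower bounds

*The distributions.* Let $\Pi$ be uniform, and let $h$ be the reciprocal of a large integer. Put $\gamma'=\gamma/2$ if $d=2$ and $\gamma'=\gamma$ otherwise. Let
$$w=h\big\lceil(8dL/c_0)h^{\gamma'-1}\big\rceil\asymp h^{\gamma'},$$
with $h$ small enough that $w\le1/8$. We use the following boxes.

- If $d=2$, let $B_1,B_2,B_3$ be the squares of side $a=w$ at three corners of $\mathcal X$.
- If $d\ge3$, let $B_1=[0,1]^{d-1}\times[0,w]$ and $B_2=[0,1]^{d-1}\times[1-w,1]$, and put $a=1$.

In both cases $|B_i|\asymp h^\gamma$ and $h^{d+1}/a\asymp h^{d+\omega}$. There is also a constant $c_1>0$ such that
$$A\text{ convex},\ |A|<c_1\quad\Longrightarrow\quad|A\cap B_i|\le c_0|B_i|/4\ \text{ for some }i.\tag{B.5}$$
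For $d=2$, a convex set meeting all three squares has area at least $1/4$. For $d\ge3$, a convex set violating the conclusion contains a cone with base measure at least $c_0/4$ and height at least $3/4$. This proves (B.5).

Split $B=\bigcup_iB_i$ into cells $Q$ of side $h/M$. For signs $\sigma=(\sigma_Q)$, define
$$\psi_\sigma(x)=\begin{cases}\kappa\sigma_Qh^\beta\big(\operatorname{dist}_\infty(x,\partial Q)/h\big)^{1/\alpha},&x\in Q,\\ \kappa\operatorname{dist}_\infty(x,B)^{1/\alpha},&x\notin B.\end{cases}$$
Since $1/\alpha\ge\beta$, the map $u\mapsto u^{1/\alpha}$ is $\beta$-Hölder on $[0,1]$. The pieces vanish on their common boundaries. A small constant $\kappa$ therefore ensures Assumption 3.3 and $|\psi_\sigma|\le1/4$.

The set $\{|\psi_\sigma|\le t\}$ occupies a fraction $O(t^\alpha h^{-\gamma})$ of each cell, and has measure $O(t^\alpha)$ outside $B$. So Assumption 3.5 holds. When $\alpha=\beta=1$, the same computation gives $\Pi(t<|\psi_\sigma|\le t')\lesssim t'-t$, so the score has a bounded density.

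Finally, $|\psi_\sigma|/h^\beta$ has the same rescaled profile on every cell. For each fixed $c>0$, this gives
$$E\subset B,\ |E|\ge c|B|\quad\Longrightarrow\quad\int_E|\psi_\sigma|\gtrsim h^b.\tag{B.6}$$

For the rest of this section, let $\sigma_Q$ be the sign of $\Phi(\cdot/h)$ at the center of $Q$, with ties broken arbitrarily. By Lemma A.3, the choice of $M$ and (B.6), any cascade satisfying (A.1) in some $B_i$ has $\mathcal E(g)\gtrsim h^b$. Moreover, Lemma A.4 and Cauchy–Schwarz show that any set $I$ of short indices for $B_i$ satisfies
$$\sum_{k\in I}|S_k^+\cap B_i|\lesssim|B_i|\big(\#I\cdot h^{D+\omega}\big)^{1/2}.\tag{B.7}$$

*The class $\mathcal G_K$.* Here $\#I\le K+1$. Taking $h$ of order $K^{-1/(D+\omega)}$, with a small enough constant, gives (A.1) and hence the lower bound.

*The class $\mathcal G^\tau$.* We may assume $\mathcal E(g)\le h^b$. Since $\psi_\sigma>0$ outside $B$,
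$$|\{g=0\}|\le|B|+|\{|\psi_\sigma|\le h^\beta\}|+\mathcal E(g)/(2h^\beta)\lesssim h^\gamma .$$
Let $T$ be the first index with $|A_T|<c_1$, and choose $B_i$ by (B.5). There are three kinds of short indices for $B_i$.

1. If $k\ge T$, then $S_k^+\subset A_T$. These pieces cover at most $c_0|B_i|/4$ of the box.
2. If $k<T$ and $S_k^+\not\subset B_i$, then by convexity $S_k^+\cap B_i$ is empty or meets $\partial B_i$. These pieces lie within $Lh$ of $\partial B_i$. They cover at most $(2dLh/w)|B_i|\le c_0|B_i|/4$.
3. If $k<T$ and $S_k^+\subset B_i$, then $S_k\subset B_i\cup\{g=0\}$ and $|S_k|\ge c_1\tau$. There are $O(h^\gamma/\tau)$ such indices. By (B.7), their pieces cover $O\big(|B_i|(h^{d+\omega}/\tau)^{1/2}\big)$.

Taking $h$ of order $\tau^{1/(d+\omega)}$, with a small enough constant, gives (A.1) and completes the proof. ∎

## C Proof of Theorem 3.7

*Lower bound.* The terms in $K$ and $\tau$ follow from Theorem 3.6. For the term in $N$ we use Assouad's method, stopped when the uncertain region becomes small.

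Take the functions $\psi_\sigma$ of Section B.2 with independent uniform signs. Let $T$ be the first index with $|A_T|<c_1$. Let $\mathcal F$ be generated by the data and decisions of the steps $k<T$. It determines $A_T$ and the values of $\hat g$ outside $A_T$.

Each draw before step $T$ falls in a given cell $Q$ with conditional probability at most $h^d/c_1$. By the chain rule, the laws of this history under two sign vectors differing only at $Q$ have Kullback–Leibler divergence $O(Nh^{d+2\beta})$. Pinsker's inequality and convexity of total variation give
$$\mathbb E\big|\mathbb E[\sigma_Q\mid\mathcal F]\big|\lesssim(Nh^{d+2\beta})^{1/2}.$$
By (B.5), $|B\setminus A_T|\ge|B|/6$. The function $|\psi_\sigma|$ does not depend on $\sigma$, so (B.6) yields
$$\mathbb E\,\mathcal E(\hat g)\ge\mathbb E\int_{B\setminus A_T}\big(|\psi_\sigma|-(2\hat g-1)\psi_\sigma\big)\ge h^b\big(c-C(Nh^{d+2\beta})^{1/2}\big).$$
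Take $h$ of order $N^{-1/(d+2\beta)}$, with a small enough constant.

*Upper bound.* Draw all $N$ labels at step $0$. On each cell $Q$ of a grid of side $h\asymp N^{-1/(d+2\beta)}$, put
$$\hat\psi=\frac1{N\Pi(Q)}\sum_{j=1}^NY_j\mathbf 1\{X_j\in Q\}-\frac12,\qquad e=|\hat\psi-\psi| .$$
Let $p=2+\alpha$. Smoothness and Rosenthal's inequality give $\mathbb E\,e(x)^p\lesssim h^{p\beta}$. Set $H=\int e\,\mathbf 1\{|\psi|\le2e\}\,d\Pi$. Splitting $|\psi|$ into dyadic ranges and using the margin assumption,
$$\mathbb EH\lesssim\int\min\big(h^\beta,h^{p\beta}|\psi|^{1-p}\big)\,d\Pi\lesssim h^b .$$

Define $\hat{\mathcal E}$ like $\mathcal E$, with $\hat\psi$ in place of $\psi$. Where $|\psi|>2e$, the two functions have the same sign and are within a factor of two. Elsewhere both are at most $3e$ in absolute value. Hence, for every classifier,
$$\mathcal E\le2\hat{\mathcal E}+6H,\qquad\hat{\mathcal E}\le2\mathcal E+6H .$$

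Let $\mathcal G$ be the permitted class of cascades. Choose $\hat g$ minimizing $\hat{\mathcal E}$ within $h^b$ over a countable $L^1(\Pi)$-dense subset of $\mathcal G$. This choice is measurable, and the procedure can run $\hat g$ without further labels. Then
$$\mathbb E\,\mathcal E(\hat g)\le4\inf_{g\in\mathcal G}\mathcal E(g)+18\,\mathbb EH+2h^b .$$
Theorem 3.6 concludes the proof. ∎

## D Proof of Theorem 3.8

*Lower bound.* For $n$ large, choose a box $B\subset\mathcal X$ made of cubes of the grid of side $Mh$, with $cn\le|B|/h^d\le n$ and two sides of length $a\asymp\min(h\sqrt n,1)$. Such a box is obtained by enlarging the first two sides together, and then the others one at a time.

Let $\Pi$ be uniform on $B$. On each cell of side $h$, let $g$ be the value of $\mathbf 1\{\Phi(\cdot/(Mh))\ge0\}$ at its center. Suppose that $g'\in\mathcal G_K$ satisfies $\Pi(g'\ne g)\le\delta_0:=c_0/2$. By Lemma A.3 and the choice of $M$, it violates (A.1) at scale $Mh$. Lemma A.4 and Cauchy–Schwarz give
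$$K+1\gtrsim a|B|/h^{d+1}\asymp n\min(\sqrt n,1/h).$$

*Upper bound.* Rescale so that the cells have side $1$. Let $c_1,\dots,c_n$ be their centers, repeated if necessary, and let $\Omega$ be their union. For a differentiable convex function $u$, write
$$\Delta_u(x,z)=u(x)-u(z)-\nabla u(z)\cdot(x-z).$$
In dimension above two, excessive curvature in one direction makes caps narrow. We therefore need a potential whose curvature is also bounded above.

**Lemma D.1 (At most one flat direction).** There is a convex $u$ on $\mathbb R^d$ with the following properties.

1. Its gradient is $1$-Lipschitz, and $|\nabla u|\le R$ on $\Omega$, where $1\le R\lesssim\min(\sqrt n,1/h)$.
2. Let $z\in\Omega$ and $0<\rho\le1$. If $w$ and $w'$ have norm at most $1$, and both $\Delta_u(z+w,z)$ and $\Delta_u(z+w',z)$ are at most $\rho^2$, then $|w\wedge w'|\lesssim\rho$.

*Proof.* If $\sqrt n\ge1/h$, take $u(x)=|x|^2/2$. Otherwise put $R=d^2\sqrt n$.

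For a pair $I$ of coordinates, let $x_I\in\mathbb R^2$ be the corresponding projection of $x$. Given $\mathbf y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$, let $\mu_I$ be the average of the uniform laws on the discs of radius $d$ centered at the points $(y_i)_I$. Define the convex $R$-Lipschitz function
$$\phi_{\mathbf y}(x)=\sqrt n\sum_IV_{\mu_I}(x_I).$$

Let $\bar x$ minimize $y\mapsto\phi_{\mathbf y}(y)+|x-y|^2/2$, and let $u(x)$ be the minimum. We use the following facts from Moreau (1965). The function $u$ is convex and differentiable, with $\nabla u(x)=x-\bar x\in\partial\phi_{\mathbf y}(\bar x)$. Both $\nabla u$ and $x\mapsto\bar x$ are $1$-Lipschitz. This proves the first property for any $\mathbf y$.

By Lemma A.1, $\phi_{\mathbf y}$ depends continuously on $\mathbf y$ in the uniform norm. By strong convexity of the minimized function, the map $\mathbf y\mapsto(\bar c_1,\dots,\bar c_n)$ is continuous. It sends the product of the closed balls of radius $R$ centered at the $c_i$ into itself. By Brouwer's theorem we can fix $\mathbf y$ so that $\bar c_i=y_i$ for every $i$.

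Expanding the definition of $u$ gives
$$\Delta_u(x,z)=\big[\phi_{\mathbf y}(\bar x)-\phi_{\mathbf y}(\bar z)-\nabla u(z)\cdot(\bar x-\bar z)\big]+\tfrac12|\nabla u(x)-\nabla u(z)|^2.\tag{D.1}$$
By the sum rule for subgradients, the bracket is a sum of nonnegative terms indexed by $I$. The term $I$ is the excess of $\sqrt nV_{\mu_I}$ at $\bar x_I$ over a supporting affine function at $\bar z_I$. That affine function depends only on $z$.

Take $z,w,w'$ as in the statement. Put $v=\overline{z+w}-\bar z$ and $v'=\overline{z+w'}-\bar z$. Both have norm at most $1$. By (D.1), $|v-w|$ and $|v'-w'|$ are at most $\sqrt2\rho$.

If $z$ lies in cell $i$, then $|\bar z-y_i|\le\sqrt d/2$. The triangle with vertices $\bar z_I$, $\bar z_I+v_I$ and $\bar z_I+v'_I$ therefore lies in the disc of radius $d$ around $(y_i)_I$. Lemma A.2 applies to $\sqrt nV_{\mu_I}$ on this triangle, with $m=d^{-2}$ and $t=\rho^2$. It gives $|\det(v_I,v'_I)|\lesssim\rho^2$ for every $I$. Hence $|v\wedge v'|\lesssim\rho^2$, and so $|w\wedge w'|\lesssim\rho$. ∎

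Let $r_0=\delta/(4d)$. The points within $r_0$ of the boundary of their cell have mass at most $\delta/2$.

Put $U(x)=u(x)+p\cdot x$, with $p$ uniform on $[0,R]^d$. Call $z\in\Omega$ *bad* if some $w$ satisfies
$$|w|=r_0,\qquad\Delta_u(z+w,z)\le\rho^2,\qquad|\nabla U(z)\cdot w|\le\rho^2,$$
and *good* otherwise. The first two conditions do not involve $p$. If $w_0$ satisfies them, Lemma D.1 places every other solution within $O(\rho/r_0)$ of $\pm w_0$. So $z$ can be bad only if
$$|(\nabla u(z)+p)\cdot w_0|\lesssim R\rho/r_0,$$
an event of probability $O(\rho/r_0^2)$. Take $\rho$ to be a small constant times $\delta^3$. By Fubini's theorem, we can fix $p$ so that the bad points have mass at most $\delta/2$.

Split $\Omega$ into $O(nR\rho^{-d-1})$ sets of diameter at most $\rho/2$ on which $U$ varies by at most $\rho^2/8$. In each set that contains a good point, select one such point $z$, and put
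$$H_z=\{x:\nabla U(z)\cdot(x-z)>-\rho^2/2\}.$$
Since $\Delta_u(x,z)\le|x-z|^2/2$, the halfspace $H_z$ contains the whole set. Let the cascade $g'$ accept these halfspaces in decreasing order of $U(z)$, giving $H_z$ the label $g(z)$.

Let $x$ be good, and let $H_z$ be the first halfspace containing it. This halfspace comes no later than the one selected for the set containing $x$. Hence $U(z)\ge U(x)-\rho^2/8$. With $a=\nabla U(z)\cdot(x-z)$, we obtain
$$a>-\rho^2/2,\qquad a+\Delta_u(x,z)=U(x)-U(z)\le\rho^2/8 .$$
Thus $|a|\le\rho^2$ and $\Delta_u(x,z)\le\rho^2$. By convexity, both inequalities persist when the vector $x-z$ is shortened. Since $z$ is good, this forces $|x-z|<r_0$.

Therefore $g'(x)=g(x)$ unless $x$ is bad or within $r_0$ of the boundary of its cell. This gives $\Pi(g'\ne g)\le\delta$ with
$$O\big(\delta^{-3(d+1)}\,n\min(\sqrt n,1/h)\big)$$
steps. ∎
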